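\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gn}[1]{\|#1\|_{1,2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Greedy Exemplar Selection with Linear Convergence at Every Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study greedy methods that select exemplars from $n$ data points by minimizing $\|AX-A\|_F^2$ over a group lasso ball of radius $\beta$. Cheng, Askari, Ramchandran and El Ghaoui showed that their Frank-Wolfe method, FWSR, converges linearly when $\beta>n$. We give a greedy method with the same $\mathcal O(n^2)$ cost per iteration that converges linearly for every $\beta>0$, with a single rate for all $\beta\ge1$. It needs neither strict complementarity nor quadratic growth. Let $r$ be the rank of $A$, and let $\beta_*\le\sqrt{nr}$ be the least radius that allows an exact fit. For $\beta>\beta_*$, a simpler method attains the rate $(\beta_*/\beta)^{2t/r}$. This rate contains no condition number, and its exponent is optimal up to a logarithmic factor near $\beta_*$. Finally, we show that FWSR itself has error $\Theta(1/t)$ on every data set of equal-norm points whenever $\sqrt n<\beta\le\beta_*$.
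\end{abstract}

\section{Introduction}
\subsection{Overview}
A learning task becomes cheaper when its data set is replaced by a few representative points, called exemplars. One way to find them is to express the data matrix $A$ as $AX$ and to bound the sum of the row norms of $X$ by a radius $\beta$. The non-zero rows of $X$ then index the exemplars \citep{esv}.

Frank-Wolfe Sparse Representation (FWSR) \citep{cheng} solves this problem greedily. An iteration uses only the Gram matrix, costs $\mathcal O(n^2)$, and adds at most one exemplar. The main theorem of \citep{cheng} gives a linear rate for $\beta>n$ and only the general sublinear rate otherwise. The radii suggested in that paper range from $n/50$ to $2n$, so many of them fall outside the linear guarantee.

\subsection{Paper contribution}
We keep the selection rule and the per-iteration cost of FWSR, and change how the coefficients are updated. In this work, we
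\begin{enumerate}
\item Remove the hypothesis $\beta>n$, with constants that are uniform over $\beta\ge1$ (Theorem~\ref{thm:all})
\item Prove an explicit rate with no condition number for all $\beta>\beta_*$, a range that contains $\beta>n$ (Theorem~\ref{thm:pivot})
\item Show that the update has to change, because FWSR has exact order $1/t$ at and below $\beta_*$ under conditions stated in Theorem~\ref{thm:fwsr}
\item Show that the explicit rate is nearly optimal among methods that add one exemplar per iteration (Theorem~\ref{thm:lower})
\end{enumerate}
We then compare the methods on three examples.

\section{Related Literature}
Frank-Wolfe converges linearly to an interior minimizer of a strongly convex function \citep{gm}. Beck and Teboulle \citep{bt} treat least squares without strong convexity, when the target is interior to the image of the feasible set. Their argument already extends the theorem of \citep{cheng} to $\beta>\beta_*$, and we use it as our baseline in that range. Its rate depends on the condition number and degenerates as $\beta\downarrow\beta_*$.

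For boundary solutions, away-step and pairwise variants converge linearly on polytopes \citep{lj,bs}, but the $2$-norm group lasso ball is not a polytope. The $k$FW method \citep{kfw} handles this ball under strict complementarity, with an oracle that returns several groups at once. Garber \citep{garber} dispenses with strict complementarity on the spectrahedron. Li and Pong \citep{lp} prove a quadratic-growth type bound for group lasso constraints when the constrained optimal value exceeds the unconstrained one, which here means $\beta<\beta_*$. This gives projected gradient a linear rate that depends on $\beta$, at the cost of a matrix-matrix product per step. Quadratic growth can fail at $\beta_*$ (Section~\ref{sec:qg}). We know of no earlier greedy method with a linear rate that is uniform across this radius.

On the negative side, Canon and Cullum \citep{cc} and Wolfe \citep{wolfe} showed that zigzagging on a polytope keeps the Frank-Wolfe error above $t^{-1-\epsilon}$ for infinitely many $t$. Recent lower bounds on strongly convex sets use specially constructed starting points \citep{halbey}; see \citep{pokutta} for an overview of known rates. Theorem~\ref{thm:fwsr} builds on the classical observation that the step sizes must have a divergent sum. It gives the order $1/t$ at every iteration, from the standard start, on a non-polyhedral set.

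Our methods update weights on the data points, as in transductive experimental design \citep{ybt}. The equivalence of the squared group lasso with Bayesian A-optimal design is due to Sagnol and Pauwels \citep{sp}; see also \citep{spr}. Frank-Wolfe methods for A-optimal design are analyzed in \citep{ahi}. Our exchange step combines vertex exchange \citep{bohning} with the sorted removal of weight used by Garber and Hazan \citep{gh}, and we use Hoffman's bound as in \citep{bs}. Enforcing a constraint by a scalar search is also standard \citep{vdbf}. The new point is that the contraction and the search are both controlled uniformly as the multiplier tends to zero.

Rank-one updates like ours appear in regularized greedy column selection \citep{ordo}. Small subsets with controlled coefficients can also be found by backward elimination \citep{ab} or by rounding an optimal design \citep{nst}. Those methods start from all the columns or from a solved relaxation, whereas Theorem~\ref{thm:pivot} concerns a forward method whose iterates are all feasible. Its proof uses a determinant-trace comparison familiar from linear bandits \citep{aps}. The test vectors behind Theorem~\ref{thm:lower} are in the spirit of Alon-Boppana bounds for weighted graphs \citep{st}.

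\section{Problem Formulation}
\subsection{Notation}
The data matrix $A\in\mathbb R^{d\times n}$ has rank $r$ and columns $a_1,\dots,a_n$. Zero columns can be deleted, so we assume there are none. We write $K=A^\top A$ and $\kappa=\max_iK_{ii}$, and $\sigma$ is the least positive eigenvalue of $K$. Rows and columns of a matrix are written $X^{(i)}$ and $X_{(i)}$. We set $\gn X=\sum_i\|X^{(i)}\|_2$ and $\mathcal M_\beta=\{X\in\mathbb R^{n\times n}:\gn X\le\beta\}$. The vertices of $\mathcal M_\beta$ are the matrices $\beta e_iu^\top$ with $\|u\|_2=1$. Finally, $\Delta_\tau=\{w\in\mathbb R^n:w\ge0,\ \one^\top w=\tau\}$.

\subsection{Objective}
\subsubsection{Constrained Problem}
We consider the problem solved by Algorithm 1 of \citep{cheng},
\begin{equation}\label{eq:opt}
f^*_\beta=\min_{X\in\mathcal M_\beta}f(X),\qquad f(X)=\|AX-A\|_F^2 .
\end{equation}
Centering, the translation penalty and the use of a kernel only change $K$, so all are covered. The Frank-Wolfe gap
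\[
G(X)=2\max_{S\in\mathcal M_\beta}\langle A-AX,\,AS-AX\rangle
\]
of a feasible $X$ bounds $f(X)-f^*_\beta$ from above and vanishes at minimizers. FWSR starts at $X_0=0$, picks a vertex $S_t$ attaining this maximum, and sets $X_{t+1}=X_t+\gamma_t(S_t-X_t)$ by exact line search over $\gamma_t\in[0,1]$.

The \emph{critical radius} is $\beta_*=\min\{\gn Y:AY=A\}$. It satisfies
\begin{equation}\label{eq:crit}
r\le\beta_*\le\sqrt{nr}\le n .
\end{equation}
To see this, let $\Pi$ be the orthogonal projector onto the row space of $A$. Then $A\Pi=A$ and $\gn\Pi\le\sqrt n\|\Pi\|_F=\sqrt{nr}$. Conversely, $AY=A$ implies $\Pi Y=\Pi$, so $r=\langle\Pi,Y\rangle\le\gn Y$.

\subsubsection{Weighted Formulation}
Given weights $w\in\Delta_\tau$, define
\begin{align*}
M(w)&=\textstyle\sum_iw_ia_ia_i^\top, & C(w)&=A^\top(I+M(w))^{-1}A, & X(w)&=\diag(w)C(w),\\
\Phi(w)&=\tr C(w), & m_i&=\|C(w)^{(i)}\|_2, & N(w)&=\textstyle\tau\sum_iw_im_i^2,
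\end{align*}
and let $m=\max_im_i$. The matrix $X(w)$ is a weighted ridge regression of the data on the points with positive weight. Lemma~\ref{lem:basic} shows that $\nabla f(X(w))=-2C(w)$ and $\gn{X(w)}^2\le N(w)$.

\section{Contributions}
We propose two methods. Exchange Sparse Representation (ESR, Algorithm~\ref{alg:esr}) moves weight between points and works at every radius. Pivoted Sparse Representation (PSR, Algorithm~\ref{alg:psr}) only adds weight and is meant for $\beta>\beta_*$.

\subsection{Algorithm Description}
\subsubsection{Gradient Calculation}
We have $C(0)=K$. If $w_j$ changes by $s\ge-w_j$, the Sherman-Morrison formula gives
\begin{equation}\label{eq:update}
C\leftarrow C-\gamma\,\frac{C_{(j)}C^{(j)}}{C_{jj}},\qquad
X\leftarrow X+\gamma\,\frac{(e_j-X_{(j)})C^{(j)}}{C_{jj}},\qquad
\gamma=\frac{sC_{jj}}{1+sC_{jj}},
\end{equation}
with the old values on all right-hand sides. For both methods, an \emph{iteration} is one such update. It costs $\mathcal O(n^2)$.

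\subsubsection{Exemplar Selection}
The point that receives new weight is $j=\arg\max_im_i$. This is the row of the gradient with the largest norm, as in FWSR.

\subsubsection{Step Size Calculation}
PSR applies \eqref{eq:update} with $\gamma=1-\Phi^2/(\beta m)^2$. It does not need to know $\beta_*$.

ESR uses an \emph{exchange step}, which replaces $w\in\Delta_\tau$ by a maximizer over $v\in\Delta_\tau$ of
\begin{equation}\label{eq:model}
q_w(v)=\sum_im_i^2(v_i-w_i)-\tfrac54m^3\|v-w\|_1^2 .
\end{equation}
For a given amount $s=\|v-w\|_1/2$ of moved weight, it is best to give all of it to $j$ and to take it from the other points in increasing order of $m_i$. The resulting value is concave and piecewise quadratic in $s$, so one sort and one scan find a maximizer. The step raises one weight, sets some weights to zero, and lowers at most one other.

\subsubsection{Repetition \& Restarts}
ESR searches for the total weight $\tau=1/\lambda$ that matches the radius. Each \emph{stage} makes $T$ exchange steps, starting from the previous normalized weights, and then discards a quarter of the interval for $\lambda$. Discarding only a quarter makes the search tolerant of inexact weights. If the Frank-Wolfe gap fails to shrink with the interval, a new \emph{run} begins with $T$ doubled. The iterate $X_t$ of ESR is the recorded matrix of least objective value after $t$ iterations.

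\begin{algorithm}[t]
\caption{Exchange Sparse Representation}\label{alg:esr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,\beta$
\STATE $\beta=\min\{\beta,n\}$; \ $\Lambda=\tr K/\min\{1,\beta\}^2$; \ record the zero matrix
\FOR{$T=1,2,4,\dots$}
\STATE $p=e_1$; \ $[\lambda_-,\lambda_+]=[0,\Lambda]$
\REPEAT
\STATE $\lambda=(\lambda_-+\lambda_+)/2$; \ $\omega=\lambda_+-\lambda_-$
\STATE $w=p/\lambda$; \ build $C(w)$ and $X(w)$ from $K$ by \eqref{eq:update}
\STATE apply $T$ exchange steps to $w$; \ $p=\lambda w$
\STATE record $\hat X=\min\{1,\beta/\sqrt{N(w)}\}\,X(w)$
\STATE \textbf{if} $N(w)>\beta^2$ \textbf{then} $\lambda_-=\lambda_-+\omega/4$ \textbf{else} $\lambda_+=\lambda_+-\omega/4$
\UNTIL{$G(\hat X)>T\omega$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Pivoted Sparse Representation}\label{alg:psr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,\beta$
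\STATE $X_0=0$; \ $C=K$
\FOR{$t=0,1,2,\dots$}
\STATE $j=\arg\max_i\|C^{(i)}\|_2$
\STATE $\gamma=1-(\tr C)^2/(\beta^2\|C^{(j)}\|_2^2)$
\STATE $X_{t+1}=X_t+\gamma\,(e_j-(X_t)_{(j)})\,C^{(j)}/C_{jj}$
\STATE $C=C-\gamma\,C_{(j)}C^{(j)}/C_{jj}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Rate}
All methods are run in exact arithmetic, without early termination, and ties are broken arbitrarily. Our main result places no condition on the data or on the radius.

\begin{theorem}\label{thm:all}
For every $A$ and every $\beta>0$, the iterates of ESR lie in $\mathcal M_\beta$ and satisfy
\[
\|AX_t-A\|_F^2-f^*_\beta\le c\,\nu^t\qquad\text{for all }t\ge0,
\]
where $c>0$ and $\nu\in(0,1)$ depend only on $K$ and $\min\{1,\beta\}$. In particular, one pair $(c,\nu)$ serves all $\beta\ge1$.
\end{theorem}

Above the critical radius we obtain explicit constants.

\begin{theorem}\label{thm:pivot}
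For $\beta>\beta_*$ and $t\ge1$, the iterate $X_t$ of PSR lies in $\mathcal M_\beta$, has at most $t$ non-zero rows, and satisfies
\[
\|AX_t-A\|_F^2\le\frac{\beta^2\kappa}{r\left((\beta/\beta_*)^{2t/r}-1\right)} .
\]
\end{theorem}

The next result shows that no analysis of FWSR could give Theorem~\ref{thm:all}.

\begin{theorem}\label{thm:fwsr}
Let $0<\beta\le\beta_*$. Suppose that no vertex of $\mathcal M_\beta$ solves \eqref{eq:opt} and that FWSR never takes a full step $\gamma_t=1$. Then there is $c'>0$ such that its iterates satisfy
\[
\frac{c'}{t}\le f(X_t)-f^*_\beta\le\frac{16\beta^2\kappa}{t+2}\qquad\text{for all }t\ge1 .
\]
Both assumptions hold automatically in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta=\beta_*$ and $r\ge2$;
\item[(b)] $K$ has constant diagonal and $\sqrt n<\beta\le\beta_*$.
\end{enumerate}
\end{theorem}

The last result limits every method that adds one exemplar per iteration.

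\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/20$ and let $r\ge1/\epsilon$ be an integer. There is a centered data set of unit vectors, of rank $r$, such that for $\beta=(1+\epsilon)\beta_*$ every $X\in\mathcal M_\beta$ with at most $r/(40\epsilon)$ non-zero rows has $f(X)\ge\epsilon^2\|A\|_F^2$.
\end{theorem}

Theorems~\ref{thm:all} and~\ref{thm:pivot} are proved in Appendix~\ref{app:linear}, Theorem~\ref{thm:fwsr} in Appendix~\ref{app:fwsr}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\paragraph{Remark 1} Let $\beta>\beta_*$ and $\zeta=1-\beta_*/\beta$. The set $A\mathcal M_\beta$ has diameter $2\beta\sqrt\kappa$, and within its span it contains the ball of radius $\zeta\beta\sqrt{\sigma/n}$ around $A$. The argument of \citep{bt} therefore gives FWSR the factor $1-\zeta^2\sigma/(4n\kappa)$ per iteration. The factor in Theorem~\ref{thm:pivot} is $(\beta_*/\beta)^{2/r}\le e^{-2\zeta/r}$. Thus $\zeta^2$ improves to $\zeta$, and the condition number $n\kappa/\sigma$, which is at least $r$ and can be arbitrarily large, improves to $r$. For $\beta>n$, \eqref{eq:crit} shows that our bound falls by a factor of more than $n/r$ every $r$ iterations.

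\paragraph{Remark 2} On the data of Theorem~\ref{thm:lower}, PSR brings the error below $\epsilon^2\|A\|_F^2$ in $\mathcal O(r\epsilon^{-1}\log(1/\epsilon))$ iterations. Any method that adds one exemplar per iteration needs more than $r/(40\epsilon)$. The exponent in Theorem~\ref{thm:pivot} therefore cannot be improved in general by more than a factor $\mathcal O(\log(1/\epsilon))$.

\paragraph{Remark 3} For equal-norm data and $\beta>\sqrt n$, Theorem~\ref{thm:fwsr} and Remark 1 show that FWSR converges linearly if and only if $\beta>\beta_*$. Some restriction on small radii is needed: for $K=I$ and $\beta\le1$, the first step is full and FWSR reaches the optimum in $n$ steps.

\paragraph{Remark 4} The constants in Theorem~\ref{thm:all} involve $\sigma$ and a Hoffman constant of the data, and they may be large. We claim that they are uniform in the radius, not that they are sharp.

\subsection{Computational \& Space Complexity}
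Both methods use only $K$, so they can be kernelized. Like FWSR, they store the Gram matrix, the gradient and the non-zero rows of the iterate, which takes $\mathcal O(n^2)$ space.

An exchange step adds at most one exemplar. A stage of ESR that starts with $k$ exemplars spends $k$ iterations building $C(w)$. It then makes $T$ increases, at most $T$ partial decreases and at most $k+T$ removals, where an increase by zero is counted as well. So the stage takes at most $2k+3T$ iterations, all of which are included in $t$. Since $KX(w)=K-C(w)$, the values $f(\hat X)$ and $G(\hat X)$ cost $\mathcal O(n^2)$. Hence $t$ iterations of either method cost $\mathcal O(n^2t)$ once $K$ is formed. Table~\ref{tbl} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& $\beta>\beta_*$ & $\beta\le\beta_*$\\
\midrule
FWSR & $\mathcal O(n\kappa\sigma^{-1}\zeta^{-2}\log(1/\delta))$ & $\Theta(1/\delta)$ under Theorem~\ref{thm:fwsr}\\
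PSR & $\mathcal O(r\zeta^{-1}\log(1/\delta))$ & --\\
ESR & $\mathcal O_K(\log(1/\delta))$ & $\mathcal O_K(\log(1/\delta))$\\
\bottomrule
\end{tabular}
\caption{Iterations needed for error $\delta$ as $\delta\to0$, for $\beta\ge1$ and $\zeta=1-\beta_*/\beta$. Each iteration costs $\mathcal O(n^2)$. The constant in $\mathcal O_K$ depends only on $K$.}
\label{tbl}
\end{table}

\section{Examples}
We report no experiments. The following comparisons are analytic.

\subsection{Example 1 - Two Nearby Points}
The dependence of FWSR on conditioning is not an artifact of its analysis. Take two unit vectors at angle $\theta\in(0,\pi/2]$ and let $\beta=4$, so that $\beta_*=n=r=2$. Theorem~\ref{thm:pivot} bounds the error of PSR by $8/(2^t-1)$ for every $\theta$.

The first step of FWSR selects one point, say $a_1$, and leaves error $\sin^2\theta$. Error at most $\frac14\sin^2\theta$ requires $X_{22}\ge1/2$, and hence $\sum_{1\le i<t}\gamma_i\ge1/8$. Step $i\ge1$ lowers $f$ by at least $\gamma_i^2\|A(S_i-X_i)\|_F^2$, and $\|A(S_i-X_i)\|_F\ge4-\sqrt2-1>1$. So $\sum_{i\ge1}\gamma_i^2\le\sin^2\theta$. By Cauchy-Schwarz, FWSR needs at least $1/(64\sin^2\theta)$ iterations to reach an error that PSR reaches in $\mathcal O(\log(2/\theta))$.

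\subsection{Example 2 - A Triangle}\label{sec:qg}
Take three unit vectors in the plane with sum zero, so that $\Pi=I-\one\one^\top/3$. The solutions of $AX=A$ are $X=\Pi+\one y^\top$. They satisfy $2=\langle\Pi,X\rangle\le\sqrt{2/3}\,\gn X$, with equality only for $y=0$. Hence $\beta_*=\sqrt6$, and $\Pi$ is the only minimizer at this radius. The feasible matrix $(1+9s^2/2)^{-1/2}(\Pi+s\one\one^\top)$ is at distance of order $s$ from $\Pi$ and has objective value of order $s^4$. Thus quadratic growth fails for \eqref{eq:opt}, while Theorem~\ref{thm:all} still applies.

\subsection{Example 3 - Gaussian Kernels}
The Gaussian kernel matrix of $n$ distinct points is invertible and has constant diagonal, so $\beta_*=n$. Write $\beta=n/\alpha$ as in \citep{cheng}. For every such data set and every $1\le\alpha<\sqrt n$, kernelized FWSR has error $\Theta(1/t)$ and ESR converges linearly.

\section{Conclusion}
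We showed that greedy exemplar selection can converge linearly at every radius without raising the per-iteration cost of FWSR. Above the critical radius, the rate can be made to depend only on the rank and on $\beta/\beta_*$. At and below it, the original update is in general limited to the order $1/t$. Sharp constants for $\beta\le\beta_*$, and row norms other than the $2$-norm, are not treated here.

\clearpage
\appendix
\begin{center}{\LARGE\bfseries Supplementary material}\end{center}

\section{Linear Convergence Proofs}\label{app:linear}
\subsection{Prerequisites}
Writing the data in an orthonormal basis of their span changes none of $K$, $f$ and $C(w)$. So in this appendix we assume $d=r$, which gives $AA^\top\succeq\sigma I$. Let $P_w=(I+M(w))^{-1}$ and $\Phi^*_\tau=\min_{\Delta_\tau}\Phi$. For $v,w\ge0$ and $D=M(v)-M(w)$, the identity $P_v=P_w-P_wDP_w+P_wDP_vDP_w$ gives
\begin{equation}\label{eq:expand}
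\Phi(v)=\Phi(w)-\sum_im_i^2(v_i-w_i)+\|P_v^{1/2}DP_wA\|_F^2,
\end{equation}
where $m_i$ is evaluated at $w$. In particular $\Phi$ is convex and $\partial_i\Phi=-m_i^2$. Let $w^*$ minimize $\Phi$ on $\Delta_\tau$. Expanding around $w^*$, and using first-order optimality and $M\preceq\tau\kappa I$, we get
\begin{equation}\label{eq:growth}
\Phi(w)-\Phi^*_\tau\ge\frac{\sigma\|M(w)-M(w^*)\|_F^2}{(1+\tau\kappa)^3}\qquad(w\in\Delta_\tau).
\end{equation}

Parts (a) and (c) of the first lemma express the known link with optimal design \citep{sp}.

\begin{lemma}\label{lem:basic}
Let $w\in\Delta_\tau$.
\begin{enumerate}
\item[(a)] $A-AX(w)=P_wA$ and $\nabla f(X(w))=-2C(w)$. Moreover, $\Phi(w)=f(X(w))+\sum_iw_im_i^2$ and $\gn{X(w)}^2\le N(w)\le\tau\Phi(w)$.
\item[(b)] $C_{ii}\le m\le\Phi(w)\le\min\{\beta_*m,\tr K\}$ for all $i$.
\item[(c)] If $\tau>0$, then $\Phi^*_\tau\le f(Y)+\gn Y^2/\tau$ for every $Y$.
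\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $AX=MP_wA=A-P_wA$, which gives the gradient. Next, $\Phi=\langle P_wA,P_wA+AX\rangle=f(X)+\langle C,X\rangle$ and $\langle C,X\rangle=\sum_iw_im_i^2$. Cauchy-Schwarz gives $\gn X^2=(\sum_iw_im_i)^2\le N(w)$.

(b) Since $0\preceq C\preceq K$, we have $C_{ii}\le m\le\lambda_{\max}(C)\le\Phi\le\tr K$. If $AY=A$, then $\Phi=\langle P_wA,AY\rangle=\langle C,Y\rangle\le m\gn Y$.

(c) At a minimizer $w$, we have $m_i=m$ whenever $w_i>0$, so $\langle C,X\rangle=\tau m^2$. By convexity of $f$,
\[
f(Y)\ge f(X)-2\langle C,Y-X\rangle\ge\Phi^*_\tau+\tau m^2-2m\gn Y\ge\Phi^*_\tau-\gn Y^2/\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
If an exchange step takes $w\in\Delta_\tau$ to $v$, then $\Phi(v)\le\Phi(w)-\max_{\Delta_\tau}q_w$.
\end{lemma}
\begin{proof}
Let $s=\|v-w\|_1/2$. From $0=q_w(w)\le q_w(v)\le sm^2-5s^2m^3$ we get $sm\le1/5$. We have $a_ia_i^\top\preceq C_{ii}P_w^{-1}\preceq mP_w^{-1}$, and the total weight removed is $s$. Hence $P_v^{-1}\succeq(1-sm)P_w^{-1}$, and so $P_v\preceq\frac54P_w$. Also
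\[
\|P_w^{1/2}DP_wA\|_F\le\sum_i|v_i-w_i|\sqrt{C_{ii}}\,m_i\le m^{3/2}\|v-w\|_1 .
\]
The last term of \eqref{eq:expand} is therefore at most $\frac54m^3\|v-w\|_1^2$.
\end{proof}

Hoffman's theorem \citep{hoffman} bounds the distance from a point to the solution set of a consistent system of linear inequalities by a constant times the violation. The constant depends only on the coefficient matrix and the norms, and not on the right-hand side. It thus provides $L=L(K)$ such that, for every $\tau$ and all $w,w^*\in\Delta_\tau$, some $\bar w\in\Delta_\tau$ satisfies
\begin{equation}\label{eq:hoffman}
M(\bar w)=M(w^*),\qquad\|w-\bar w\|_1\le L\|M(w)-M(w^*)\|_F .
\end{equation}

\begin{lemma}\label{lem:contract}
There is $\rho\in(0,1)$, depending only on $K$, such that for every $\tau>0$ an exchange step from any $w\in\Delta_\tau$ to $v$ satisfies $\Phi(v)-\Phi^*_\tau\le(1-\rho)(\Phi(w)-\Phi^*_\tau)$.
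\end{lemma}
\begin{proof}
Let $h=\Phi(w)-\Phi^*_\tau$. By Lemma~\ref{lem:descent}, it suffices to find a point of $\Delta_\tau$ where $q_w\ge\rho h$.

Suppose first that $\tau\Phi(w)\ge2\beta_*^2$. Lemma~\ref{lem:basic} gives $m\ge\Phi/\beta_*$. Hence $\tau m^2\ge2\Phi\ge2\sum_iw_im_i^2$ and $\tau m\ge2\beta_*\ge2$. With $\gamma=1/(20\tau m)\le1$,
\[
q_w\big(w+\gamma(\tau e_j-w)\big)\ge\frac{\gamma\tau m^2}{2}-5\gamma^2\tau^2m^3=\frac m{80}\ge\frac h{80\beta_*}.
\]

Suppose now that $\tau\Phi(w)<2\beta_*^2$. Then $m(1+\tau\kappa)\le\Phi(1+\tau\kappa)\le B$, where $B=\tr K+2\kappa\beta_*^2$. Take $\bar w$ from \eqref{eq:hoffman} for a minimizer $w^*$. Then $\Phi(\bar w)=\Phi^*_\tau$, so convexity gives $\sum_im_i^2(\bar w_i-w_i)\ge h$. By \eqref{eq:growth} and \eqref{eq:hoffman}, $m^3\|\bar w-w\|_1^2\le L^2B^3h/\sigma$. Therefore
\[
q_w\big(w+\gamma(\bar w-w)\big)\ge\Big(\gamma-\frac{5L^2B^3}{4\sigma}\gamma^2\Big)h\qquad(0\le\gamma\le1).
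\]
Optimizing over $\gamma$ shows that $\rho=\min\{1/(80\beta_*),\,\sigma/(5L^2B^3)\}$ works in both cases.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:all}}
Recorded matrices are feasible by Lemma~\ref{lem:basic}(a). By \eqref{eq:crit}, replacing $\beta$ by $\min\{\beta,n\}$ does not change $f^*_\beta$, so we assume $\beta\le n$. Below, $c$ denotes positive constants that depend only on $K$ and $\min\{1,\beta\}$ and may change from line to line.

We first pass to variables that stay regular as $\lambda\to0$. Let $\mathcal P=M(\Delta_1)$. For $M\in\mathcal P$ and $\lambda\in[0,\Lambda]$ such that $Q=(\lambda I+M)^{-1}$ exists, define
\[
H(M,\lambda)=\tr(A^\top QA),\qquad N(M,\lambda)=\tr(A^\top QMQA),\qquad Z(M,\lambda)=A-\lambda QA .
\]
If $M=M(p)$ with $p\in\Delta_1$, then $X=\diag(p)A^\top QA$ satisfies
\begin{equation}\label{eq:realize}
AX=Z(M,\lambda),\qquad\gn X^2\le N(M,\lambda)\le H(M,\lambda).
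\end{equation}
For $\lambda>0$ and $w=p/\lambda$ we have $X=X(w)$, $\Phi(w)=\lambda H$ and $N(w)=N(M,\lambda)$.

For $\lambda>0$, let $M_\lambda$ minimize $H(\cdot,\lambda)$ on $\mathcal P$, and put $\delta(M,\lambda)=H(M,\lambda)-H(M_\lambda,\lambda)$. Lemma~\ref{lem:basic}(c) and \eqref{eq:growth} give
\begin{equation}\label{eq:scaled}
H(M_\lambda,\lambda)\le\beta_*^2,\qquad\|M-M_\lambda\|_F^2\le\frac{(\Lambda+\kappa)^3}{\sigma}\,\delta(M,\lambda).
\end{equation}
The functions $H$, $N$ and $Z$ have bounded first and second derivatives on the compact convex set
\[
\Omega=\Big\{(M,\lambda)\in\mathcal P\times[0,\Lambda]:\ \lambda I+M\succeq\frac{\sigma}{4\beta_*^2}I\Big\}.
\]
If $\delta(M,\lambda)\le1$, then $\sigma\lambda_{\max}(Q)\le H(M,\lambda)\le2\beta_*^2$. Hence
\begin{equation}\label{eq:inside}
\delta(M,\lambda)\le1\quad\Longrightarrow\quad(M,\lambda')\in\Omega\ \text{ for all }\lambda'\in[\lambda/2,\Lambda].
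\end{equation}

\begin{claim}\label{cl:warm}
Let $\lambda,\lambda'\in(0,\Lambda]$ with $\lambda/2\le\lambda'\le2\lambda$, and let $\delta(M,\lambda)\le1$. Then $\delta(M,\lambda')\le2\delta(M,\lambda)+c|\lambda-\lambda'|^2$.
\end{claim}
\begin{proof}
By \eqref{eq:inside}, the four pairs in $\{M,M_{\lambda'}\}\times\{\lambda,\lambda'\}$ lie in $\Omega$. The bound on the mixed derivative of $H$, followed by \eqref{eq:scaled}, gives
\begin{align*}
\delta(M,\lambda')&\le H(M,\lambda)-H(M_{\lambda'},\lambda)+c|\lambda-\lambda'|\,\|M-M_{\lambda'}\|_F\\
&\le\delta(M,\lambda)+c|\lambda-\lambda'|\sqrt{\delta(M,\lambda')}.
\end{align*}
Now apply $xy\le(x^2+y^2)/2$ to the last term.
\end{proof}

Take $M=M_\lambda$ in Claim~\ref{cl:warm} and use \eqref{eq:scaled}. This shows $\|M_\lambda-M_{\lambda'}\|_F\le c|\lambda-\lambda'|$ for nearby arguments, and hence on all of $(0,\Lambda]$. So $M_\lambda$ extends to $\lambda=0$, with $(M_0,0)\in\Omega$, and $N^*(\lambda)=N(M_\lambda,\lambda)$ is continuous on $[0,\Lambda]$. We have $N^*(\Lambda)\le\tr K/\Lambda\le\beta^2$. Let $\lambda^*$ be the least $\lambda\in[0,\Lambda]$ with $N^*(\lambda)\le\beta^2$. If $\lambda^*>0$, then $N^*(\lambda^*)=\beta^2$.

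\begin{claim}\label{cl:path}
For $0\le\lambda\le\lambda'\le\Lambda$ we have $N^*(\lambda)-N^*(\lambda')\ge(\lambda'-\lambda)/c$. Moreover, $Z(M_{\lambda^*},\lambda^*)=AX^*$ for a minimizer $X^*$ of \eqref{eq:opt}.
\end{claim}
\begin{proof}
For fixed $M\in\mathcal P$ and $0<\lambda\le\Lambda$, we have $\partial_\lambda(\lambda H)=N$ and
\[
\partial_\lambda N=-2\tr(A^\top Q^3MA)\le-\frac{2\sigma\min_iK_{ii}}{(\Lambda+\kappa)^3}=:-\frac1{c_1}.
\]
Consequently, for all $\lambda,\lambda'\in(0,\Lambda]$,
\[
\lambda'H(M_{\lambda'},\lambda')\le\lambda'H(M_\lambda,\lambda')\le\lambda H(M_\lambda,\lambda)+N^*(\lambda)(\lambda'-\lambda)-\frac{(\lambda'-\lambda)^2}{2c_1}.
\]
Add the same inequality with $\lambda$ and $\lambda'$ interchanged. This proves the first statement, which extends to $\lambda=0$ by continuity.

Let $X^*$ be the matrix in \eqref{eq:realize} for $(M_{\lambda^*},\lambda^*)$. It is feasible. If $\lambda^*=0$, then $f(X^*)=0$. Otherwise, Lemma~\ref{lem:basic}(a) and (c) give $f(X^*)+\lambda^*\beta^2=\Phi^*_{1/\lambda^*}\le f(Y)+\lambda^*\beta^2$ for every feasible $Y$.
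\end{proof}

\begin{claim}\label{cl:run}
There is $T_0$, depending only on $K$ and $\min\{1,\beta\}$, such that a run with $T\ge T_0$ never ends.
\end{claim}
\begin{proof}
Stage $\ell=0,1,\dots$ of the run has width $\omega_\ell=\Lambda(3/4)^\ell$ and midpoint $\lambda_\ell\ge\omega_\ell/2$. Since $|\lambda_{\ell+1}-\lambda_\ell|=\omega_\ell/8$, consecutive midpoints have ratio in $[3/4,5/4]$. Let $\hat M_\ell$ be $M(p)$ at the end of the stage, and write $\delta_\ell=\delta(\hat M_\ell,\lambda_\ell)$ and $N_\ell=N(\hat M_\ell,\lambda_\ell)$.

Fix $\xi\in(0,1/\Lambda]$, to be chosen below; the constants $c$ do not depend on it. The run starts with $H\le\tr K/\lambda_0\le2$. So Lemma~\ref{lem:contract} and Claim~\ref{cl:warm} give
\[
\delta_0\le2(1-\rho)^T,\qquad\delta_{\ell+1}\le(1-\rho)^T(2\delta_\ell+c\,\omega_\ell^2)\quad\text{whenever }\delta_\ell\le1 .
\]
For all $T$ above a threshold depending only on $\xi$, $K$ and $\min\{1,\beta\}$, induction yields $\delta_\ell\le\xi^2\omega_\ell^2\le1$. By \eqref{eq:scaled} and \eqref{eq:inside},
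\begin{equation}\label{eq:track}
\|\hat M_\ell-M_{\lambda_\ell}\|_F+|N_\ell-N^*(\lambda_\ell)|\le c\,\xi\omega_\ell .
\end{equation}
Choose $\xi$ so that the right side is less than $\omega_\ell/(4c_1)$.

Then $\lambda^*$ is never discarded. If it lies in the lowest quarter of the current interval, Claim~\ref{cl:path} gives $N^*(\lambda_\ell)\le\beta^2-\omega_\ell/(4c_1)$. So $N_\ell<\beta^2$, and the highest quarter is discarded. If it lies in the highest quarter, then $\lambda^*>0$ and $N^*(\lambda_\ell)\ge\beta^2+\omega_\ell/(4c_1)$. So $N_\ell>\beta^2$, and the lowest quarter is discarded.

Thus $|\lambda_\ell-\lambda^*|\le\omega_\ell$. By \eqref{eq:track} and the Lipschitz bound on $M_\lambda$, also $\|\hat M_\ell-M_{\lambda^*}\|_F\le c\,\omega_\ell$. It follows that
\[
\|Z(\hat M_\ell,\lambda_\ell)-AX^*\|_F\le c\,\omega_\ell,\qquad N_\ell\le\beta^2+c\,\omega_\ell .
\]
The scaling factor in $\hat X$ therefore lies in $[1-c\,\omega_\ell,1]$, and $\|A\hat X-AX^*\|_F\le c\,\omega_\ell$. Since $\beta\le n$, the gap $G(X)$ is a $c$-Lipschitz function of $AX$ on $\mathcal M_\beta$. As $G(X^*)=0$, we get $G(\hat X)\le c\,\omega_\ell$. The restart condition never holds once $T$ also exceeds this last constant.
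\end{proof}

By Claim~\ref{cl:run}, one constant $c_2\ge1$ bounds $T$, the number of runs, and the number of iterations in a stage, which is at most $2n+3T$. After $t$ iterations, at least $t/c_2-1$ stages are complete, and at most $c_2$ of them caused a restart. So some run has completed at least $t/c_2^2-2$ stages without a restart. If stage $\ell$ of a run causes no restart, its recorded matrix satisfies
\[
f(\hat X)-f^*_\beta\le G(\hat X)\le c_2\Lambda(3/4)^\ell .
\]
For small $t$, the recorded zero matrix has error at most $\tr K$. The theorem follows with $\nu=(3/4)^{1/c_2^2}$.\qed

\subsection{Main Proof of Theorem~\ref{thm:pivot}}
We show by induction that $X_t=X(w_t)$ and $C=C(w_t)$ for weights $w_t\ge0$, starting with $w_0=0$. Write $\Phi_t=\Phi(w_t)>0$ and $\tau_t=\one^\top w_t$. By Lemma~\ref{lem:basic}(b), the step size at iteration $t$ satisfies
\[
0<1-\gamma=\frac{\Phi_t^2}{\beta^2m^2}\le\frac{\beta_*^2}{\beta^2}<1 .
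\]
Also $C_{jj}>0$, because $C\succeq0$ and $C^{(j)}\ne0$. So the iteration is the update \eqref{eq:update} for $w_{t+1}=w_t+se_j$ with $s=\gamma/((1-\gamma)C_{jj})>0$. This completes the induction and proves the bound on the number of rows.

Taking traces in \eqref{eq:update},
\[
\Phi_t-\Phi_{t+1}=\frac{\gamma m^2}{C_{jj}}=s(1-\gamma)m^2=\frac{s\Phi_t^2}{\beta^2},
\qquad\text{so}\qquad
\frac1{\Phi_{t+1}}-\frac1{\Phi_t}\ge\frac s{\beta^2}.
\]
Summing gives $\tau_t\Phi_t\le\beta^2$. By Lemma~\ref{lem:basic}(a), $X_t$ is feasible and $f(X_t)\le\beta^2/\tau_t$.

Each iteration multiplies $\det(I+M(w))$ by $1+sC_{jj}=1/(1-\gamma)\ge\beta^2/\beta_*^2$. The inequality of arithmetic and geometric means now gives
\[
(\beta/\beta_*)^{2t}\le\det(I+M(w_t))\le(1+\kappa\tau_t/r)^r .
\]
Hence $\tau_t\ge(r/\kappa)\big((\beta/\beta_*)^{2t/r}-1\big)$, and the bound follows.\qed

\section{Sublinear Convergence Proof}\label{app:fwsr}
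\subsection{Prerequisites}
Here constants may depend on $A$, $\beta$ and the trajectory, but not on $t$. We work in the space $\mathcal V=\{AX:X\in\mathbb R^{n\times n}\}$. The set $\mathcal C=A\mathcal M_\beta$ has $0$ in its interior. It is the convex hull of the compact set of \emph{atoms} $\beta a_iu^\top$ with $\|u\|_2=1$. Let $Z^*$ be the projection of $A$ onto $\mathcal C$, and let $R=A-Z^*$. For $Z\in\mathcal C$, write $E=Z^*-Z$ and
\[
z(Z)=\langle R,E\rangle\ge0,\qquad h(Z)=\|E\|_F^2+2z(Z),\qquad g(Z)=\max_{S\in\mathcal C}\langle A-Z,S-Z\rangle .
\]
Then $h(AX)=f(X)-f^*_\beta$. Let $\mathcal F=\{Z\in\mathcal C:z(Z)=0\}$.

\begin{lemma}\label{lem:face}
$\dist(Z,\mathcal F)^2\le c\,z(Z)$ for all $Z\in\mathcal C$.
\end{lemma}
\begin{proof}
If $R=0$, then $\mathcal F=\mathcal C$. Otherwise $\mu=\max_i\|R^\top a_i\|_2$ is positive, because $R\in\mathcal V$, and $\langle R,Z^*\rangle=\max_{S\in\mathcal C}\langle R,S\rangle=\beta\mu$. The left side of the claimed inequality is convex and the right side is affine, so it suffices to check atoms. We have $z(\beta a_iu^\top)=\beta(\mu-\langle R^\top a_i,u\rangle)$. If $\|R^\top a_i\|_2<\mu$, this is bounded below by a positive constant. Otherwise it equals $\beta\mu\|u-u_i\|_2^2/2$ with $u_i=R^\top a_i/\mu$, and $\beta a_iu_i^\top\in\mathcal F$.
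\end{proof}

The next lemma supplies a concave quantity, which a short step cannot reduce by much, and which controls the error whenever the gap does not.

\begin{lemma}\label{lem:potential}
If $\beta\le\beta_*$, there is a concave $\phi:\mathcal C\to[0,\infty)$ with $\phi(0)>0$ such that, on $\mathcal C$,
\[
\phi^2\le c\,h,\qquad h\le c\,(\phi^2+g^2).
\]
\end{lemma}
\begin{proof}
Let $\pi(E)=\max_{S\in\mathcal F}\langle E,S-Z^*\rangle\ge0$. Its zero set $\mathcal N\subset\mathcal V$ is the normal cone of $\mathcal F$ at $Z^*$. Pick $U$ in the relative interior of $\mathcal N$. The closed cone
\[
\mathcal N^*=\{E\in\mathcal V:\langle W,E\rangle\ge0\text{ for all }W\in\mathcal N\}
\]
contains $Z^*-\mathcal F$. Suppose that $E\in\mathcal N^*$ and $\langle U,E\rangle+\pi(E)=0$. Both terms then vanish, so $E\in\mathcal N$, and $U-\eta E\in\mathcal N$ for small $\eta>0$. This gives $0\le\langle U-\eta E,E\rangle=-\eta\|E\|_F^2$, so $E=0$. By homogeneity and compactness, there is $c_0$ with $\|E\|_F\le c_0(\langle U,E\rangle+\pi(E))$ on $\mathcal N^*$.

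Now compare any $Z\in\mathcal C$ with its nearest point in $\mathcal F$. Since $\pi$ is Lipschitz, Lemma~\ref{lem:face} gives
\[
\langle U,E\rangle\ge-c\sqrt{z(Z)},\qquad\|E\|_F\le c_0\big(\langle U,E\rangle+\pi(E)\big)+c\sqrt{z(Z)} .
\]
Define the concave function $\phi(Z)=\langle U,Z^*-Z\rangle+b\sqrt{z(Z)}$. For $b$ large enough, $\phi\ge\sqrt z$ and $\|E\|_F\le c_0(\phi+\pi(E))$. Restricting the maximum in $g$ to $\mathcal F$ gives $g\ge\pi(E)+z+\|E\|_F^2\ge\pi(E)$. Hence $h\le c(\phi^2+g^2)$. The bound $\phi^2\le ch$ follows from the definitions.

It remains to check $\phi(0)>0$. If $R\ne0$, then $z(0)=\beta\mu>0$. If $R=0$, then $\beta=\beta_*$ and $\mathcal F=\mathcal C$. Minimality of $\beta_*$ puts $Z^*=A$ on the boundary of $\mathcal C$, so $\mathcal N\ne\{0\}$. Since $0$ is interior to $\mathcal C$, every non-zero $W\in\mathcal N$ has $\langle W,A\rangle>0$. So $\mathcal N$ is not a subspace, $U\ne0$, and $\phi(0)=\langle U,A\rangle>0$.
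\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:fwsr}}
The upper bound is the standard estimate $2C_f/(t+2)$ for Frank-Wolfe with line search \citep[Theorem 1]{jaggi}. Here the curvature constant satisfies $C_f\le2\operatorname{diam}(\mathcal C)^2=8\beta^2\kappa$.

Write $h_t,g_t,\phi_t$ for the values at $Z_t=AX_t$. Since $\phi$ is concave and non-negative,
\begin{equation}\label{eq:phi}
\phi_{t+1}\ge(1-\gamma_t)\phi_t .
\end{equation}
No step is full, so $\phi_t>0$ and $h_t>0$ for all $t$. Since $h_t\to0$, we have $\phi_t\to0$, and \eqref{eq:phi} forces $\sum_t\gamma_t=\infty$.

We also have $Z_t\to Z^*$ and $g_t\to0$. By assumption $Z^*$ is not an atom, so $\|AS_t-Z_t\|_F$ is eventually bounded away from zero. Thus for large $t$ the step is $\gamma_t=g_t/\|AS_t-Z_t\|_F^2$, it tends to zero, and $h_t-h_{t+1}=\gamma_tg_t$. In particular,
\begin{equation}\label{eq:drop}
g_t^2+\gamma_t^2\le c\,(h_t-h_{t+1}).
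\end{equation}
Lemma~\ref{lem:potential} now gives $h_t\le c_3(\phi_t^2+h_t-h_{t+1})$ for some $c_3>1$. Rearranging and using \eqref{eq:phi},
\[
\frac{h_{t+1}}{\phi_{t+1}^2}\le\frac1{(1-\gamma_t)^2}\left(\Big(1-\frac1{c_3}\Big)\frac{h_t}{\phi_t^2}+1\right).
\]
Because $\gamma_t\to0$, the ratio $h_t/\phi_t^2$ is bounded.

Fix $t_0$ beyond which \eqref{eq:drop} holds and $\gamma_t\le1/4$. The step sizes have a divergent sum, so for every large $t$ there is $s\in[t_0,t)$ with $1/4\le\sum_{i=s}^{t-1}\gamma_i\le1/2$. Then $\phi_t\ge\phi_s/2$ by \eqref{eq:phi}. The bounded ratio and Lemma~\ref{lem:potential} give $h_s\le c\,h_t$. By Cauchy-Schwarz and \eqref{eq:drop},
\[
\frac1{16}\le t\sum_{i=s}^{t-1}\gamma_i^2\le c\,t\,h_s\le c\,t\,h_t .
\]
This is the lower bound for large $t$. The remaining $t$ are covered by $h_t>0$.

\paragraph{Case (a).} Here $Z^*=A$ has rank at least two, so it is not an atom. A full step from $Z$ to an atom $S$ would give $\langle A-S,S-Z\rangle\ge0$. Since $A\in\mathcal C$, the choice of $S$ gives $\langle A-Z,S-A\rangle\ge0$. The sum of these two inequalities is $-\|A-S\|_F^2\ge0$, a contradiction.

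\paragraph{Case (b).} Scale the data so that $K_{ii}=1$, and let $m=\max_i\|K^{(i)}\|_2\le\sqrt n<\beta$. Then $\gamma_0=m/\beta<1$ and $f(X_1)=n-m^2$. Every vertex has objective value at least $n-2\beta m+\beta^2>n-m^2$. Since $f(X_t)$ is non-increasing, no vertex is a minimizer or a later iterate.\qed

\section{Sparsity Lower Bound Proof}\label{app:lower}
Let $d=r+1$, and take the $n=rd$ data points $(e_i-e_j)/\sqrt2$ for ordered pairs $i\ne j$ in $\{1,\dots,d\}$. They are centered unit vectors, and $AA^\top=dJ$ with $J=I-\one\one^\top/d$. So $A$ has rank $r$ and spectral norm $\sqrt d$. By \eqref{eq:crit}, $\beta\le(1+\epsilon)r\sqrt d$.

Let $X\in\mathcal M_\beta$ have $k\le r/(40\epsilon)$ non-zero rows. The selected points define a simple graph on $\{1,\dots,d\}$ with at most $k$ edges. Let $D_i$ be one plus the degree of $i$. The mean of the $D_i$ is at most $1+1/(20\epsilon)\le1/(10\epsilon)$. Let $B$ be the $d\times d$ matrix with columns
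\[
b_i=\sqrt{1+1/D_i}\;e_i+\frac1{D_i}\sum_{j\sim i}e_j .
\]
Then $\|b_i\|_2^2\le1+2/D_i$, so $\|B\|_F^2\le3d$. For an edge $i\sim j$ we have $\langle b_i,b_j\rangle\ge1/D_i+1/D_j$, so $\|b_i-b_j\|_2^2\le2$. Thus $\|Ba_l\|_2\le1$ for every selected point $a_l$, and
\[
\tr(BAXA^\top)=\sum_lX^{(l)}A^\top Ba_l\le\beta\sqrt d\le(1+\epsilon)rd .
\]
On the other hand, $x\mapsto\sqrt{1+1/x}$ is convex and decreasing. Using $\epsilon\le1/20$ and $r\epsilon\ge1$,
\[
\tr(BJ)\ge\frac rd\sum_i\sqrt{1+1/D_i}-1\ge r\sqrt{1+10\epsilon}-1\ge r(1+4\epsilon)-1\ge r(1+3\epsilon).
\]
Since $\tr(BAA^\top)=d\tr(BJ)$, subtraction gives
\[
2\epsilon rd\le\tr\big(B(A-AX)A^\top\big)\le\sqrt{3d}\,\sqrt d\,\sqrt{f(X)} .
\]
Hence $f(X)\ge\frac43\epsilon^2r^2\ge\epsilon^2rd=\epsilon^2\|A\|_F^2$, which proves Theorem~\ref{thm:lower}.\qed

\end{document}
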